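# HOW LONG THE TAIL SURVIVES: THE CENSORING RATCHET ON STATIONARY m-DEPENDENT STREAMS, PAST SHEARER'S THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Killed jobs are recorded at their allocation, so an allocator that never exceeds the largest of its last $W$ records eventually loses coverage on independent data. We ask how far this impossibility extends to stationary $m$-dependent residuals with a continuous marginal, and prove three results. First, we prove a local lemma for stationary sequences. If exceedances have probability $\alpha\le q_m$, where $q_m\sim 2e^{-3/2}/m$, then $n$ consecutive rounds avoid them with probability at least $x_m(\alpha)^{n+m}$, for an explicit $x_m$. For every $m\ge1$, the threshold $q_m$ is more than 21% above Shearer's threshold $p_m\sim1/(em)$, which is optimal without stationarity. Second, the bound is attained up to a polynomial factor for every $m$ and every $\alpha\le q_m$. Above $p_m$, the extremal process has exceedances that come singly or in pairs exactly $m$ rounds apart. Hence, for $\alpha\le q_m$, the longest time that such an allocator can hold coverage $1-\alpha$ on such a stream is $x_m(\alpha)^{-W}$, up to a polynomial in $W$. Third, a claimed extension of the impossibility to all mixing streams is false. For $\alpha>1/(m+1)$ and large $W$, some stationary $m$-dependent stream lets the allocator hold coverage forever. We leave the range $q_m<\alpha\le1/(m+1)$ open.

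## 1. INTRODUCTION

A scheduler that kills a job for exceeding its allocation learns only that the job needed more. The recent paper *Allocate Beyond What You See* [1] shows that this feedback acts as a ratchet. Call a rule *support-confined* if it never allocates above the largest value in its window. For such a rule the window maximum can only fall, and on i.i.d. residuals coverage eventually drops below any target [1, Theorem 2].

Residuals of consecutive jobs need not be independent. Remark R2 of [1] addresses this. It observes that the proof needs only a run of $W$ low residuals, and asserts that such a run has positive probability under $\phi$-mixing. That assertion fails even for finite-range dependence, because exceedances can repel one another strongly enough to leave no long gap. Two questions follow: how much dependence does the impossibility tolerate, and how long can dependence postpone the collapse?

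The Lovász local lemma gives a first answer. It forces a low run in an $m$-dependent stream when the exceedance probability is at most

$$p_m=\frac{m^m}{(m+1)^{m+1}},$$

and this threshold cannot be raised for general $m$-dependent sequences [3, 4]. The examples that establish its optimality consist of independent blocks, however, and are not stationary. We show that stationarity raises the threshold to at least

$$q_m=2\left(\frac{2m}{2m+1}\right)^m p_m ,$$

and we find the extremal behaviour throughout the new range.

**Contributions.** (1) For stationary $m$-dependent binary sequences of density at most $q_m$, we prove an explicit exponential lower bound on the probability of a run of zeros (Theorem 1, Section 4.2). (2) For every $m$ and every such density, we construct a process that attains the bound up to a factor of order $n^2$ (Theorem 2, Section 4.3). Both results are new, to our knowledge, above $p_m$. (3) For $\alpha\le q_m$, we deduce that every support-confined rule collapses, and we determine the exact exponential rate in $W$ of the longest possible lifetime (Theorem 3, Section 5.1). (4) We give stationary streams that stop the ratchet when $\alpha>1/(m+1)$, refuting the mixing claim of [1] (Proposition 1, Section 5.2).

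## 2. RELATED WORK

**Learning from one's own censored data.** The model and the ratchet come from [1]. Related feedback appears in the spiral-down effect of revenue management [12] and in conformal prediction with semi-bandit feedback on i.i.d. data [13]. Conformal coverage of dependent, uncensored scores is studied in [14].

**The local lemma on the line.** Shearer [3] found the optimal form of the Erdős–Lovász lemma [2] for a given dependency graph. Liggett, Schonmann and Stacey [4] identified $p_m$ as the critical value for $m$-dependent sequences; see also [6]. Mathieu and Temmel [5] give the optimal run exponent for densities up to $p_m$, with a stationary process attaining it. Above $p_m$ they give non-stationary examples with bounded runs. These are the closest earlier results, and our Theorems 1 and 2 reduce to them below $p_m$.

Another route past Shearer's bound assumes that the events are functions of independent variables. It gains nothing on chordal dependency graphs (see [7]). Our graph is chordal, and our gain comes from stationarity alone.

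**Stationary finitely dependent processes.** Janson [11] studies runs in stationary $m$-dependent sequences. We build our extremal process by prescribing its correlations and then proving positivity. This is the method of Shearer [3] and of Aaronson, Gilat, Keane and de Valk [8], who used it for one-dependent processes with no three consecutive ones. For $m=1$ our process belongs to their family and is a classical descent process [9]. The work in Theorem 2 lies in $m\ge2$. Holroyd and Liggett [10] show that very general local constraints can be met at some finite range of dependence. Here the range is fixed and we optimize against the density.

## 3. PROBLEM SETUP

**Data and decision.** The residuals $(r_t)_{t\in\mathbb Z}$ are stationary, with continuous marginal distribution function $F$. They are *$m$-dependent* for some $m\ge1$: for each $t$, the families $(r_s)_{s\le t}$ and $(r_s)_{s>t+m}$ are independent. We call such a process a *stream*. In round $t\ge1$ the rule chooses a margin $Q_t$. It may use its whole history, private randomness and the law of the stream.

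**Endogenous censoring.** The job is killed if $r_t>Q_t$, and the recorded value is $\min(r_t,Q_t)$. For $t>W$, let $M_t$ be the largest value recorded in rounds $t-W,\dots,t-1$. A rule is *support-confined* (SC) if $Q_t\le M_t$ for all $t>W$. The first $W$ rounds are unconstrained. The *pool-max rule* takes $Q_t=\infty$ for $t\le W$ and $Q_t=M_t$ afterwards.

**Goal.** The *lifetime* $L_m(\alpha,W)$ is the supremum of the horizons $T$ for which some stream and some SC rule satisfy

$$\Pr(r_t>Q_t)\le\alpha\qquad\text{for all } W<t\le T .$$

For a level $\ell$, let $\tau_\ell$ be the first $t\ge W$ with $r_{t-W+1},\dots,r_t\le\ell$.

**Lemma 1 (low runs decide the lifetime).** *Every SC rule has $Q_t\le\ell$ for all $t>\tau_\ell$. The pool-max rule has $Q_t>\ell$ for all $t\le\tau_\ell$.*

*Proof.* The first claim is the argument of [1]. At time $\tau_\ell+1$ the whole window is at most $\ell$, and an SC rule never records a value above the current window maximum.

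For the second claim, let $W<t\le\tau_\ell$ and suppose inductively that $Q_s>\ell$ for all $s<t$. One of the last $W$ residuals exceeds $\ell$. It was therefore recorded above $\ell$, so $Q_t=M_t>\ell$. ∎

The problem thus concerns runs of zeros in the binary sequence $\mathbf 1\{r_t>\ell\}$.

## 4. A LOCAL LEMMA FOR STATIONARY SEQUENCES

### 4.1 The rate function

Put $x_*=\dfrac{2m^2}{(m+1)(2m+1)}$ and define

$$\Phi(x)=\begin{cases}2(1-x)x^m-x^{m+1}/m, & x_*\le x\le \frac m{m+1},\\[2pt] (1-x)x^m, & \frac m{m+1}\le x\le1 .\end{cases}$$

The derivatives of the two pieces are

$$\tfrac{(m+1)(2m+1)}{m}\,x^{m-1}(x_*-x)\qquad\text{and}\qquad (m+1)\,x^{m-1}\left(\tfrac m{m+1}-x\right).\tag{1}$$

So $\Phi$ is continuous and strictly decreasing, with $\Phi(x_*)=q_m$, $\Phi(\frac m{m+1})=p_m$ and $\Phi(1)=0$. For $0<u\le q_m$, let $x_m(u)$ be the solution of $\Phi(x)=u$. The ratio $q_m/p_m$ decreases from $4/3$ at $m=1$ to $2/\sqrt e>1.21$.

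For a stationary binary process $X$, its *density* is $\Pr(X_0=1)$. We write

$$a(n)=\Pr(X_1=\dots=X_n=0).$$

### 4.2 The lower bound

**Theorem 1 (stationary local lemma).** *Every stationary $m$-dependent binary process of density $u\in(0,q_m]$ satisfies*

$$a(n)\ \ge\ x_m(u)^{\,n+m}\qquad\text{for all }n\ge1 .$$

*(Proof: Appendix A.1.)*

The classical argument looks at a one that ends a long gap. Ours also looks at a one that starts a long gap. If gaps close quickly and ones are scarce, the same one must often do both. Independence across a block of $m$ sites limits how often that can happen. Stationarity makes the left and right gaps obey the same law, which turns the two estimates into one quadratic inequality.

### 4.3 The extremal process

**Theorem 2 (the rate is attained).** *For each $m\ge1$ there is a constant $C_m$ with the following property. For every $u\in(0,q_m]$, some stationary $m$-dependent binary process of density $u$ satisfies*

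$$a(n)\ \le\ C_m\,n^2\,x_m(u)^{\,n}\qquad\text{for all }n\ge1 .$$

*(Proof: Appendix A.2–A.3.)*

Write $x=x_m(u)$ and set

$$c=\max\{0,\ x^{2m}(1-x-x/m)\}.$$

Split a finite set $S\subset\mathbb Z$ into *clusters* by cutting wherever consecutive elements differ by more than $m$. Give weight $u$ to a singleton, weight $c$ to a pair $\{t,t+m\}$, and weight $0$ to every other cluster. Let $\pi(S)$ be the product of these weights. The extremal process is specified by

$$\Pr(X_t=1\text{ for all }t\in S)=\pi(S).\tag{2}$$

For $u\le p_m$ we have $c=0$, and this is Shearer's measure. Above $p_m$, Shearer's measure no longer exists, and pairs at distance exactly $m$ absorb the extra density. The difficulty is to show that (2) assigns a nonnegative probability to every configuration.

## 5. THE LIFETIME OF A SUPPORT-CONFINED RULE

### 5.1 Collapse and its exact exponential rate

**Theorem 3 (lifetime).** *Let $m\ge1$, $0<\alpha\le q_m$ and $x=x_m(\alpha)$.*

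*(a) Fix any stream, any $W$ and any SC rule, and put $\gamma=x^{W+m}$. Almost surely, $F(Q_t)\le1-\alpha-\gamma/(2W)$ for all large $t$. Moreover $\Pr(r_t>Q_t)>\alpha$ for every*

$$t>(W+m)\left\lceil \frac2\gamma\log\frac{2W}\gamma\right\rceil .$$

*(b) There is $C=C(m,\alpha)$ such that, for all large $W$,*

$$C^{-1}W^{-4}\,x^{-W}\ \le\ L_m(\alpha,W)\ \le\ C\,W^2\,x^{-W}.$$

*(Proof: Appendix B.)*

Part (a) extends the failure to meet the target in [1] to every stationary $m$-dependent stream. Part (b) shows that its exponential time scale cannot be improved.

### 5.2 Streams that stop the ratchet

**Proposition 1 (coverage forever).** *Let $m\ge1$ and $\alpha\in(0,1)$.*

*(i) Suppose that the integer $N\ge2$ satisfies $\left(1+\frac1{2N}\right)^{m+1}\le(m+1)\alpha$. Then there is a stationary $m$-dependent stream on which the pool-max rule has $\Pr(r_t>Q_t)\le\alpha$ in every round, for every $W\ge mN$. Such an $N$ exists whenever $\alpha>1/(m+1)$.*

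*(ii) If stationarity is weakened to a common continuous marginal, the same conclusion holds for every $\alpha>p_m$ and all large $W$.*

*(Proof: Appendix B.)*

The stream in (i) is $\phi$-mixing, so the mixing claim in Remark R2 of [1] is false. The i.i.d. theorem of [1] is unaffected. Part (ii) is a direct consequence of [3, 4]. With Theorem 3, it shows that for $p_m<\alpha\le q_m$, stationarity alone decides whether collapse is forced at large windows.

## 6. NUMERICAL VALUES

The table evaluates the formulas at $\alpha=0.05$, the level used in [1]. Its last column is $\lim_{W\to\infty} W^{-1}\log L_m(0.05,W)$.

| $m$ | $p_m$ | $q_m$ | collapse forced without stationarity | collapse forced with stationarity | lifetime exponent |
|---|---|---|---|---|---|
| 1 | 0.2500 | 0.3333 | yes | yes | 0.054 |
| 6 | 0.0567 | 0.0701 | yes | yes | 0.089 |
| 7 | 0.0491 | 0.0606 | no | **yes** | **0.136** |
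| 8 | 0.0433 | 0.0533 | no | **yes** | **0.141** |
| 9 | 0.0387 | 0.0476 | no | not determined | not determined |
| 20 | 0.0179 | 0.0219 | no | no | $\infty$ |

Taking $m=29$ and $N=40$ in Proposition 1(i) stops the ratchet at the settings of [1], namely $\alpha=0.05$ and $W=1500$.

## 7. DISCUSSION AND LIMITATIONS

- **The remaining range.** Our results are sharp for the exponent when $\alpha\le q_m$. They do not locate the largest $\alpha$ at which collapse is forced on every stationary $m$-dependent stream. We show only that this threshold lies in $[q_m,\,1/(m+1)]$.
- **A correct mixing statement.** Every SC rule collapses on a stationary $\phi$-mixing sequence with continuous marginal if $\alpha+\phi(m+1)<p_m$ for some $m\ge1$. This is the classical one-sided local lemma, and Appendix B gives the short proof.
- **Time scale.** The lifetimes above are exponential in $W$ and concern the most favourable stream and rule. They do not predict how quickly a particular rule fails on a drifting trace.
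- **Exogenous residuals.** The law of the stream does not react to the allocations. Retraining and resubmission are outside the model.

## 8. CONCLUSION

The censoring ratchet withstands a limited amount of dependence, and stationarity raises that limit past Shearer's threshold. Up to $q_m$, a two-sided local lemma and a process of singletons and pairs determine the best possible lifetime exponent. Above $1/(m+1)$, dependence can stop the ratchet altogether.

## APPENDIX A. PROOFS FOR SECTION 4

### A.1 Proof of Theorem 1

Let $x=x_m(u)\in(0,1)$, and suppose that $a(n)<x^{n+m}$ for some $n\ge1$. Set $a(k)=1$ for $k\le0$, and put $d(k)=a(k)-a(k+1)$.

Blocks separated by $m$ sites are independent, so $a(j(n+m))\le a(n)^j$. Since $a$ is nonincreasing,

$$A:=\sum_{k\in\mathbb Z}a(k)x^{-k}<\infty,\qquad \sum_{k\in\mathbb Z}d(k)x^{-k}=(1-x)A .$$

We show that $u$ strictly exceeds both expressions in the definition of $\Phi(x)$. This contradicts $u=\Phi(x)$.

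**Events.** For $s,t\ge0$, let

$$E_s=\{X_0=1,\ X_i=0\text{ for }-s\le i<0\},\qquad G_t=\{X_0=1,\ X_i=0\text{ for }0<i\le t\}.$$

These events are empty for negative indices. For all $s,t\in\mathbb Z$, let

$$E'_s=\{X_i=0\text{ for }-s\le i<-m\},\qquad G'_t=\{X_i=0\text{ for }m<i\le t\}.$$

By stationarity, for all integers $s$ and $t$,

$$\Pr(E_s)=d(s),\quad \Pr(G_t)=d(t),\quad \Pr(E_s')=a(s-m),\quad \Pr(G_t')=a(t-m).$$

**One side.** Since $E_s\subset\{X_0=1\}\cap E'_s$, we have

$$d(s)\le u\,a(s-m),\tag{3}$$

with strict inequality for $s<0$. Multiplying by $x^{-s}$ and summing gives $(1-x)A<ux^{-m}A$. Hence $u>(1-x)x^m$.

**Two sides.** Put $g(s,t)=\Pr(E_s\cap G_t)$. The events $E_s\cap G'_t$ and $E'_s\cap G_t$ both lie in $E'_s\cap\{X_0=1\}\cap G'_t$. Their intersection is $E_s\cap G_t$. Inclusion–exclusion and $m$-dependence give

$$g(s,t)\ \ge\ d(s)\,a(t-m)+a(s-m)\,d(t)-u\,a(s-m)\,a(t-m).\tag{4}$$

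Now fix $s,t\in\mathbb Z$ and let $J=[-s,\,m-1+t]$. For $0\le j<m$, the number $g(s+j,\,t+m-1-j)$ is the probability that $j$ belongs to $J$ and is the only site of $J$ carrying a one. These $m$ events are disjoint. Each forces zeros on $[-s,-1]$ and on $[m,\,m-1+t]$, and those two requirements are independent. Therefore

$$\sum_{j=0}^{m-1}g(s+j,\,t+m-1-j)\ \le\ a(s)\,a(t).\tag{5}$$

The inequality is strict when $s,t\le-m$, since the left side then vanishes.

Let $\Gamma=\sum_{s,t\in\mathbb Z}g(s,t)x^{-s-t}$. Multiply (5) and (4) by $x^{-s-t}$ and sum over $\mathbb Z^2$. This gives

$$m\,x^{m-1}\,\Gamma<A^2,\qquad \Gamma\ge\left(2(1-x)x^{-m}-ux^{-2m}\right)A^2 .$$

Hence $u>2(1-x)x^m-x^{m+1}/m$. ∎

### A.2 Proof of Theorem 2

**Notation.** Define $\varepsilon$ by $1/x=1+(1+\varepsilon)/m$. Then $-1<\varepsilon\le\varepsilon_*:=\frac{m+1}{2m}$, and

$$(u,c)=\begin{cases}\left((1+\varepsilon)x^{m+1}/m,\ \ 0\right), & \varepsilon\le0,\\[2pt] \left((1+2\varepsilon)x^{m+1}/m,\ \ \varepsilon x^{2m+1}/m\right), & \varepsilon\ge0 .\end{cases}$$

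Let

$$\Pi(z)=1-z+uz^{m+1}-cz^{2m+1},\qquad \sum_{k\ge0}y_kz^k=\frac1{\Pi(z)},$$

with $y_k=0$ for $k<0$. Put $\hat y_k=y_k/x^k$ and $B(w)=(w+\dots+w^m)/m$. Substitution gives

$$\Pi(w/x)=(1-w)\bigl(1-K_\varepsilon(w)\bigr),\qquad K_\varepsilon(w)=\begin{cases}(1+\varepsilon)B(w), & \varepsilon\le0,\\[2pt] B(w)(1+\varepsilon-\varepsilon w^m), & \varepsilon\ge0 .\end{cases}\tag{6}$$

Thus the increments $\hat y_k-\hat y_{k-1}$ have generating function $1/(1-K_\varepsilon(w))$. We prove the following in Appendix A.3.

**Lemma 2 (monotonicity).** *For $-1<\varepsilon\le\varepsilon_*$, the sequence $(\hat y_k)_{k\in\mathbb Z}$ is nondecreasing.*

**Step 1: the signed measure.** For an interval $\Lambda$ and $S\subset\Lambda$, define

$$P_\Lambda(S)=\sum_{S\subset S'\subset\Lambda}(-1)^{|S'\setminus S|}\,\pi(S').$$

By Möbius inversion, these are consistent signed measures of total mass one that satisfy (2). If they are nonnegative, Kolmogorov's theorem gives a process of density $u$. It is stationary because $\pi$ is translation invariant. It is $m$-dependent because $\pi$ is multiplicative across distances greater than $m$.

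Consider $P_{[1,n]}(\emptyset)$, and split its sum according to whether the site $n$ is absent from $S'$, is a singleton, or ends a pair. This gives the recursion

$$y_{k+1}=y_k-u\,y_{k-m}+c\,y_{k-2m}\qquad(k\ge0),\tag{7}$$

whose solution starts with $y_0=\dots=y_m=1$. Hence $P_{[1,n]}(\emptyset)=y_{n+m}$, which is nonnegative by Lemma 2.

**Step 2: a product formula.** Let $S\neq\emptyset$. If $S$ has a cluster of weight zero, then $P_\Lambda(S)=0$. Otherwise, list its clusters from left to right as $S_1,\dots,S_j$. Let $k_0$ be the number of sites of $\Lambda$ before $S_1$, and $k_j$ the number after $S_j$. For $0<i<j$, let $k_i$ be the number of sites strictly between $S_i$ and $S_{i+1}$, minus $m$.

In a set $S'\supset S$ of nonzero weight, the pairs of $S$ remain pairs. Each singleton of $S$ either stays single, with signed weight $u$, or gains one partner on the left or right, with signed weight $-c$. A partner reduces the corresponding $k_i$ by $m$.

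All other points of $S'$ lie more than $m$ away from these enlarged clusters. Summing over them gives one factor $y_k$ per gap, where $k$ is the reduced value of $k_i$. A negative value means that an enlarged cluster leaves $\Lambda$ or comes within distance $m$ of another one. In that case the factor is correctly zero.

Let $D_i$ be the operator that lowers $k_i$ by $m$. We have shown that

$$P_\Lambda(S)=\prod_{i:\,|S_i|=2}c\ \prod_{i:\,|S_i|=1}\bigl(u-cD_{i-1}-cD_i\bigr)\ \ y_{k_0}y_{k_1}\cdots y_{k_j}.$$

With $\theta=2c/u$,

$$u-cD_{i-1}-cD_i=\tfrac u2\bigl[(1-\theta D_{i-1})+(1-\theta D_i)\bigr].$$

Each gap borders at most two singletons. So $P_\Lambda(S)$ is a nonnegative combination of products of coefficients of the series $(1-\theta z^m)^i/\Pi(z)$, for $i=0,1,2$. Division by $1-\theta z^m$ preserves nonnegativity of coefficients, so it suffices to treat $i=2$.

**Step 3: positivity.** If $\varepsilon\le0$, then $\theta=0$ and Lemma 2 suffices. Let $\varepsilon>0$, and put $\vartheta=\theta x^{-m}=2\varepsilon/(1+2\varepsilon)$. For $k\ge0$, the differences

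$$\Delta_1=\hat y_k-\hat y_{k-m},\qquad \Delta_2=\hat y_{k-m}-\hat y_{k-2m}$$

are nonnegative by Lemma 2. Recursion (7) reads

$$m(\hat y_{k+1}-\hat y_k)=(1+\varepsilon)\Delta_1-\varepsilon\Delta_2 .$$

Using Lemma 2 again, $\Delta_1\ge\frac{\varepsilon}{1+\varepsilon}\Delta_2$. The $k$-th coefficient of $(1-\theta z^m)^2/\Pi(z)$, divided by $x^k$, is therefore

$$\hat y_k-2\vartheta\hat y_{k-m}+\vartheta^2\hat y_{k-2m}=\Delta_1+(1-2\vartheta)\Delta_2+(1-\vartheta)^2\hat y_{k-2m}\ \ge\ \frac{\Delta_2}{(1+\varepsilon)(1+2\varepsilon)}\ \ge\ 0 .$$

So the process exists, and $a(n)=x^{n+m}\hat y_{n+m}$.

**Step 4: growth.** For $\varepsilon\ge0$,

$$K_\varepsilon(1)=1,\qquad K_\varepsilon'(1)=m(\varepsilon_*-\varepsilon).\tag{8}$$

At $\varepsilon=\varepsilon_*$, the polynomial (6) thus has a triple zero at $w=1$. By Descartes' rule of signs it has at most three positive zeros, counted with multiplicity. Hence $1-K_{\varepsilon_*}(w)\ge(1-w)^2/C'$ on $[0,1]$, for some $C'=C'(m)$.

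On $[0,1]$ we also have $K_\varepsilon\le K_{\varepsilon_*}$. The series $1/(1-K_\varepsilon)$ has nonnegative coefficients and no pole in $[0,1)$, so it converges there by Pringsheim's theorem. For $0<w<1$,

$$\hat y_k\,w^k\le\frac1{1-K_\varepsilon(w)}\le\frac{C'}{(1-w)^2}.$$

Taking $w=k/(k+1)$ gives $\hat y_k\le eC'(k+1)^2$, which proves the theorem. ∎

### A.3 Proof of Lemma 2

We must show that $1/(1-K_\varepsilon(w))$ has nonnegative coefficients. This is immediate when $\varepsilon\le0$, because $K_\varepsilon$ then has nonnegative coefficients. For $m=1$ and $\varepsilon>0$, it follows from $1-K_\varepsilon(w)=(1-w)(1-\varepsilon w)$. The case $\varepsilon=\varepsilon_*$ follows from the others by continuity of each coefficient.

So assume $m\ge2$ and $0<\varepsilon<\varepsilon_*$. We use a comparison argument: we build an explicit subsolution of (7) from two exact solutions.

By (8), and since $K_\varepsilon(w)\to-\infty$ as $w\to\infty$, there is $\rho\in(0,1)$ with $K_\varepsilon(1/\rho)=1$. Then $\Pi$ vanishes at $1/x$ and at $1/(\rho x)$. Consequently

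$$v_n=x^n-(\rho x)^n$$

satisfies the recursion (7) for all $n\in\mathbb Z$. It is positive for $n>0$ and nonpositive otherwise. Let $H=v_{n_0}$ be its maximum, where $n_0\ge1$.

**Step 1: the key estimate.** We claim that

$$(1+2\varepsilon)H\le\varepsilon(\rho^{-m}-1).\tag{9}$$

Put $\nu=(m+1)/2$ and $b=1/B(1/\rho)\in(0,1)$. The equation $K_\varepsilon(1/\rho)=1$ says that $\varepsilon(\rho^{-m}-1)=1-b$.

The arithmetic–geometric mean inequality gives $b\le\rho^\nu$. Convexity gives $\rho^{-j}\le1+\frac jm(\rho^{-m}-1)$ for $1\le j\le m$. Averaging over $j$ yields $1/b\le1+\varepsilon_*(1-b)/\varepsilon$, that is,

$$\varepsilon\le\varepsilon_*b .\tag{10}$$

Next we show that

$$(1+2\varepsilon)\,\sigma\,x^{\sigma\nu}\le1\qquad\text{for all }\sigma>0 .\tag{11}$$

Maximizing over $\sigma$, this is equivalent to

$$1+2\varepsilon\le e\nu\log\left(1+\tfrac{1+\varepsilon}m\right).$$

The right side is concave in $\varepsilon$, so we need only check the two endpoints. We use $\log(1+1/k)\ge2/(2k+1)$.

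- At $\varepsilon=0$, the right side is at least $e(m+1)/(2m+1)>1$.
- At $\varepsilon=\varepsilon_*$, the argument of the logarithm is $(1+\frac1m)(1+\frac1{2m})$. It suffices that $e\,m(m+1)(6m+2)\ge(2m+1)^2(4m+1)$. Since $e>2.7$, the difference of the two sides exceeds $0.2m^3+1.6m^2-2.6m-1$, which is positive for $m\ge2$.

Now fix $n\ge1$ and put $\sigma=n/\nu$. Since $b\le\rho^\nu$, we have $v_n\le x^n(1-b^\sigma)$. To prove (9), we show that $(1+2\varepsilon)v_n\le1-b$.

If $\sigma\ge1$, then $1-b^\sigma\le\sigma(1-b)$, and (11) gives the bound.

If $\sigma<1$, then $n\le m/2$, so $\varepsilon_*\sigma=n/m\le1/2$. By (10), $2\varepsilon\le b/\sigma$. Applying (11) at $\sigma=1$ and then Bernoulli's inequality,

$$(1+2\varepsilon)x^n\le(1+2\varepsilon)^{1-\sigma}\le1+2\varepsilon(1-\sigma)\le1+\frac{b(1-\sigma)}\sigma .$$

The weighted harmonic–geometric mean inequality gives $b^\sigma\ge b/(\sigma+(1-\sigma)b)$. Equivalently,

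$$1-b^\sigma\le\frac{1-b}{1+b(1-\sigma)/\sigma}.$$

Multiplying these two bounds completes the proof of (9).

**Step 2: the subsolution.** Put

$$f_n=v_n-v_{n+1}=u\,v_{n-m}-c\,v_{n-2m}=(1-x)x^n-(1-\rho x)(\rho x)^n .$$

The last expression shows that $f$ changes sign once, from negative to positive. It also shows that $f_{n+1}-f_n$ changes sign once, from positive to negative. So both $v$ and $f$ are unimodal.

Since $v_0=0$, we have $f_m=-c\,v_{-m}$, and (9) says exactly that $f_m\ge uH$. In particular $f_m>0$, so $n_0\le m$. Also

$$f_{m+n_0}=uH-c\,v_{n_0-m}\ge uH .$$

By unimodality,

$$f_{m+j}\ge uH\qquad\text{for }0\le j\le n_0 .\tag{12}$$

Define

$$Y_n=\begin{cases}0, & n<0,\\ H, & 0\le n\le n_0,\\ v_n, & n\ge n_0 .\end{cases}$$

Then $Y_n\ge\max(v_n,0)$ for all $n$, the sequence $Y$ is nonincreasing on $n\ge0$, and $Y_n\ge xY_{n-1}$ for all $n$. For $n\ge0$, put

$$\eta_n=Y_n-Y_{n+1}-uY_{n-m}+cY_{n-2m}.$$

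We check that $\eta_n\ge0$ in three cases.

- If $n<m$, then $\eta_n=Y_n-Y_{n+1}\ge0$.
- If $n=m+j$ with $0\le j\le n_0$, then $\eta_n\ge f_{m+j}-uH\ge0$ by (12).
- If $n=m+j$ with $j>n_0$, then $\eta_n\ge f_{m+j}-u\,v_j+c\,v_{j-m}=0$.

**Step 3: conclusion.** With $Y(z)=\sum_{n\ge0}Y_nz^n$, we have $\Pi(z)Y(z)=H-\sum_{n\ge0}\eta_nz^{n+1}$. Therefore

$$\frac{1-xz}{\Pi(z)}=(1-xz)\,Y(z)\cdot\frac1{H-\sum_{n\ge0}\eta_nz^{n+1}} .$$

Both $(1-xz)Y(z)$ and the last factor have nonnegative coefficients. Substituting $z=w/x$ proves the lemma. ∎

## APPENDIX B. PROOFS FOR SECTIONS 5 AND 7

**Proof of Theorem 3(a).** By continuity of $F$, choose $\ell'<\ell$ with

$$\Pr(r_0>\ell)=\alpha,\qquad \Pr(r_0>\ell')=\alpha+\frac{\gamma}{2W}.$$

Theorem 1, applied to $\mathbf 1\{r_t>\ell\}$, gives $\Pr(r_1,\dots,r_W\le\ell)\ge\gamma$. A union bound then gives $\Pr(r_1,\dots,r_W\le\ell')\ge\gamma/2$.

Windows separated by $m$ rounds are independent, so for $k\ge1$,

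$$\Pr\bigl(\tau_{\ell'}>k(W+m)\bigr)\le(1-\gamma/2)^k<e^{-k\gamma/2}.$$

Thus $\tau_{\ell'}$ is almost surely finite, and Lemma 1 gives the first claim.

Take $k=\lceil(2/\gamma)\log(2W/\gamma)\rceil$. For $t>k(W+m)$, Lemma 1 gives

$$\Pr(r_t>Q_t)\ \ge\ \Pr(r_t>\ell')-\Pr(\tau_{\ell'}\ge t)\ >\ \alpha .\qquad∎$$

**Proof of Theorem 3(b).** The upper bound follows from (a), because $\log(2W/\gamma)=O(W)$.

For the lower bound, take $W$ large enough that $x'=x(1+1/W)<1$, and put $u=\Phi(x')$. By (1), $-\Phi'(\xi)$ is at least a positive constant times $\xi-x$, for $\xi$ just above $x$. Hence $\alpha-u\ge c_1W^{-2}$ for some $c_1=c_1(m,\alpha)>0$.

Let $X$ be the process of Theorem 2 with density $u$. Let $V_t$ be i.i.d. uniform on $(0,1)$ and independent of $X$, and set

$$r_t=X_t+V_t .\tag{13}$$

This is a stream, and $r_t>1$ exactly when $X_t=1$. By Lemma 1, the pool-max rule satisfies, for $t\le T$,

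$$\Pr(r_t>Q_t)\ \le\ u+\Pr(\tau_1<t)\ \le\ u+T\,a(W)\ \le\ u+T\,eC_mW^2x^W .$$

This is at most $\alpha$ whenever $T\le c_1W^{-4}x^{-W}/(eC_m)$. ∎

**Proof of Proposition 1.** In both parts we exhibit an $m$-dependent binary process with $\Pr(X_t=1)\le\alpha$ and no run of $W$ zeros. Define $r_t$ by (13). Then $\tau_1=\infty$, so Lemma 1 gives $\Pr(r_t>Q_t)\le\Pr(X_t=1)\le\alpha$ in every round.

(i) Let $U_t$ be i.i.d. uniform on $\{1,\dots,N\}$, and let $X_t=1$ exactly when $U_t\ge\max(U_{t-m},\dots,U_{t-1})$. For $m=1$ this is the familiar weak-ascent process. The process is stationary and $m$-dependent. By convexity of $\xi^m$,

$$\Pr(X_t=1)=\frac1N\sum_{j=1}^N\left(\frac jN\right)^m\le\int_0^{1+1/(2N)}\xi^m\,d\xi\le\alpha .$$

If $X_t=0$, one of the previous $m$ letters is strictly larger than $U_t$. Within a run of $mN$ zeros, this step could be repeated $N$ times from the right end. That would produce $N+1$ distinct letters, which is impossible.

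(ii) We use the following published fact [3, Theorem 1; 4, Theorem 2.1], which is also [6, Lemma 11] combined with [5, Proposition 7]. For every $\alpha\in(p_m,1)$, there are an integer $n$ and $m$-dependent binary variables $X_1,\dots,X_n$, each of mean $\alpha$, with $\Pr(X_1=\dots=X_n=0)=0$. Concatenate independent copies of this block. Every window of length at least $2n-1$ contains a whole block, and hence a one. ∎

**Proof of the mixing statement in Section 7.** Here $\phi(k)$ is the supremum of $|\Pr(G\mid E)-\Pr(G)|$ over $E\in\sigma(r_s:s\le0)$ of positive probability and $G\in\sigma(r_s:s\ge k)$.

Choose $\ell$ so that $u=\Pr(r_0>\ell)$ satisfies $\alpha<u\le p_m-\phi(m+1)$. For the process $\mathbf 1\{r_t>\ell\}$, inequality (3) holds with $u+\phi(m+1)$ in place of $u$.

If $a(W)=0$, the series $A$ converges at $x=m/(m+1)$. Summing (3) then gives $u+\phi(m+1)>p_m$, a contradiction. So $a(W)>0$.

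A stationary $\phi$-mixing sequence is ergodic, so $\tau_\ell<\infty$ almost surely. By Lemma 1, every SC rule eventually has $F(Q_t)\le1-u<1-\alpha$. ∎
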